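\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\DD{\mathbb{D}}
\def\HH{\mathbb{H}}
\def\GG{\mathbb{G}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\wh{\widehat}
\def\toP{\stackrel{p}{\longrightarrow}}
\def\Var{\mathrm{Var}}
\def\osc{\mathrm{osc}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Asymptotic normality and efficiency of M-estimators\\ based on quasi-processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quasi-process method of Shimizu and Shiraishi estimates the minimizer of an expected path functional of a L\'evy process by permuting the increments of one discretely observed trajectory. Their normality theorem takes a central limit theorem for the permutation score as a hypothesis. We prove that limit theorem, with an explicit covariance, for every L\'evy process in any dimension and every high-frequency, long-term sampling scheme. We deduce asymptotic normality of the M-estimator for any diverging number of permutations, allowing unbounded and discontinuous contrasts. When the Monte Carlo and discretization errors are negligible, the estimator is semiparametrically efficient, even among estimators that see the continuous trajectory. The theory applies to the two examples left open in their paper: discounted default losses and, in the presence of a Gaussian component, the unsmoothed dividend criterion. For the discounted ruin probability, a minimax bound shows that our sampling condition $nh_n^2\to0$ cannot be relaxed by more than a logarithm by any estimator.
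\begin{flushleft}
{\it Keywords:} M-estimation; L\'evy processes; quasi-process; infinite-order U-statistics; semiparametric efficiency.\\
{\it MSC2020:} {\bf 62M05}; 60G51, 62G20.
\end{flushleft}
\end{abstract}

\section{Introduction}\label{sec:intro}
Decisions about dividends, reinsurance and default risk are often obtained by optimizing an expectation that involves the whole path of a surplus process. When the law of that process is unknown, the optimal decision has to be estimated, usually from a single record observed on a grid. One then wants to know the distribution of the error, and whether another procedure could have done better.

Let $X$ be a L\'evy process in $\R^l$ with L\'evy--It\^o decomposition
\[
X_t=u+\mu t+\sigma W_t+\int_0^t\!\!\int_{|z|\le1}z\,\widetilde J(ds,dz)+\int_0^t\!\!\int_{|z|>1}z\,J(ds,dz).
\]
Here $\sigma$ is an $l\times l'$ matrix of rank $l'\ge0$, $W$ is a standard Brownian motion, $J$ is a Poisson measure with intensity $ds\,\nu(dz)$, and $\widetilde J$ is its compensated version. Let $P$ be the law of $X$ on the space $\DD_\infty$ of c\`adl\`ag paths. Given measurable contrasts $h_\theta:\DD_\infty\to\R$, $\theta\in\Theta\subset\R^d$, the target is
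\[
\theta_0=\arg\min_{\theta\in\Theta}Ph_\theta .
\]
The data are $X_{kh_n}$, $0\le k\le n$, where $h_n\to0$ and $T_n=nh_n\to\infty$.

Shimizu and Shiraishi~\cite{ss} build $a_n$ paths by permuting the observed increments, and let $\wh\theta_n$ minimize the average contrast over these paths; see also \cite{ss23} for barrier strategies and Frees~\cite{f86} for an earlier use of sample reuse in ruin theory. We refer throughout to the September 2026 version of \cite{ss}. Its Theorem~4.1 gives consistency for bounded Lipschitz contrasts. Its Theorem~4.2 gives asymptotic normality for smooth contrasts, \emph{assuming} that the permutation average of the score is asymptotically normal at some rate. This is verified there only for a quadratic endpoint contrast. Normality for default losses is left open, as are consistency and normality for the unsmoothed dividend criterion.

\medskip\noindent
\textbf{Our contribution.} We remove the assumption on the score. With $b_n=(T_n^{-1}+a_n^{-1})^{-1/2}$ and $\alpha=\lim b_n^2/T_n$, we prove
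\begin{equation}\label{main}
b_n(\wh\theta_n-\theta_n)\leadsto N\big(0,\;V^{-1}\{\alpha\Omega+(1-\alpha)\Sigma\}V^{-1}\big),
\end{equation}
where $V$ is the Hessian of $Ph_\theta$ at $\theta_0$ and $\theta_n\to\theta_0$ is deterministic. For a smooth contrast with score $s=\nabla_\theta h_{\theta_0}$, $\theta_n$ is the minimizer of the time-discretized problem and $\Sigma=\Var\,s(X)$. If $s$ depends only on the path up to time $S$, then
\[
\Omega=cc^\top+\int\varphi\varphi^\top d\nu,\quad c=\E[s(X)W_S^\top],\quad
\varphi(z)=\int_0^S\E\big[s(X+z\one_{[t,\infty)})-s(X)\big]dt .
\]
For infinite horizons one lets $S\to\infty$.

\medskip\noindent
\textbf{Theoretical properties.}
\begin{itemize}
\item For the smooth contrasts of \cite{ss}, \eqref{main} holds with no condition on the L\'evy triplet or on the relative speeds of $h_n$, $T_n$ and $a_n$ (Theorem~\ref{thm:smooth}). We only add a rate for the finite-horizon approximation, which is automatic for finite-horizon and discounted losses. The general result, Theorem~\ref{thm:normal}, needs neither boundedness nor pathwise continuity in $\theta$.
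\item The matrix $V^{-1}\Omega V^{-1}$ is the semiparametric efficiency bound, even under continuous observation of $[0,T_n]$ (Theorem~\ref{thm:eff}).
\item If $nh_n^2\to0$, one may take $\theta_n=\theta_0$ for default losses. This holds for every real L\'evy process and almost every initial surplus, and for every initial surplus if $\sigma>0$ (Proposition~\ref{prop:default}). For $\sigma>0$ it also holds for the unsmoothed dividend criterion at a nondegenerate optimum (Theorem~\ref{thm:div}).
\item For the discounted ruin probability, the method attains the minimax rate up to a factor $\sqrt{\log n}$ in the discretization term (Theorem~\ref{thm:minimax}).
\end{itemize}

\medskip\noindent
\textbf{Related work.} A permutation average is a U-statistic whose order grows like $1/h_n$. Limit theorems for growing order are due to Frees~\cite{f89}, Heilig and Nolan~\cite{hn01}, Peng, Coleman and Mentch~\cite{pcm22}, Minsker~\cite{m23}, and Barthel and Jentsch~\cite{bj27}, among others. They impose conditions on the projections of the kernel. We use the same projection method, which goes back to Hoeffding~\cite{h48,h63}; the new step is to show that the first projection converges for general functionals of a L\'evy process, and to identify its limit. The two-term covariance in \eqref{main} parallels Janson's result~\cite{j84} for incomplete U-statistics of fixed order. The function $\varphi$ is familiar from perturbation formulas for Poisson processes; see Last~\cite{l14}. Exact asymptotics for barrier crossings missed by a grid were obtained by Broadie, Glasserman and Kou~\cite{bgk97} and, under a small-time scaling assumption, by Bisewski and Ivanovs~\cite{bi20}, who also give general bounds. We prove the discounted bound that we need directly.

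Section~\ref{sec:quasi} recalls the estimator and introduces the influence function. Section~\ref{sec:weak} proves the limit theorem for permutation averages, and Section~\ref{sec:main} derives the results on M-estimation. Section~\ref{sec:example} treats default losses and dividends. Section~\ref{sec:minimax} contains the minimax bound, and Section~\ref{sec:conclude} lists what remains open.

\subsection*{Notation}
\begin{itemize}
\item $(\F_t)$ is the completed natural filtration of $X$, and $\E e^{i\lambda^\top(X_t-u)}=e^{t\Psi(\lambda)}$.
\item $\|\cdot\|_p$, $\toP$ and $\leadsto$ (convergence in law) refer to the joint law of $X$ and the permutations. For a measure $Q$ we write $Qf=\int f\,dQ$.
\item For a functional $f$, $\osc_S(f)=\sup\{|f(x)-f(y)|:x=y\text{ on }[0,S]\}$.
\item $C$ denotes a finite constant, independent of $n$, that may change from line to line.
\end{itemize}

\section{Contrast functions and their influence functions}\label{sec:quasi}
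Put $t_k=kh_n$ and $\Delta_k=X_{t_k}-X_{t_{k-1}}$. The quasi-process attached to a permutation $i$ of $\{1,\dots,n\}$ is
\[
\wh X^n_t(i)=u+\sum_{k=1}^n\Delta_{i(k)}\one_{[t_k,\infty)}(t),\qquad t\ge0 .
\]
The identity gives the \emph{skeleton} $X^n$. All quasi-processes have the law $Q_n$ of $X^n$. Let $I_1,\dots,I_{a_n}$ be independent uniform permutations, independent of $X$, and set
\[
P_nf=\frac1{a_n}\sum_{j=1}^{a_n}f(\wh X^n(I_j)),\qquad
\wh P_nf=\frac1{n!}\sum_if(\wh X^n(i)),\qquad \GG_n=b_n(P_n-Q_n).
\]
Our standing assumptions are $h_n\le1\le T_n$ and
\[
h_n\to0,\qquad T_n\to\infty,\qquad a_n\to\infty,\qquad b_n^2/T_n\to\alpha\in[0,1].
\]
The last one always holds along subsequences. It implies $b_n^2/a_n\to1-\alpha$, and $\alpha=1$ means $a_n/T_n\to\infty$.

\begin{defn}
A \emph{minimum contrast estimator} is a measurable $\wh\theta_n\in\Theta$ such that $P_nh_{\wh\theta_n}\le\inf_\theta P_nh_\theta+o_p(b_n^{-2})$.
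\end{defn}

Infinite horizons are handled by a norm that penalizes dependence on the distant future.

\begin{defn}
For $p\ge2$ and $F\in L^p(\F_\infty)$, let
\[
\rho_p(F,S)=\inf_{G\in L^p(\F_S)}\|F-G\|_p,\qquad
\tn F_p=\|F\|_p+\sum_{j\ge0}2^{j/2}\rho_p(F,2^j).
\]
\end{defn}

The following facts are used repeatedly. For the second, stop the path at $S$; the third is dominated convergence.
\begin{itemize}
\item[(N1)] On $L^p(\F_S)$, $S<\infty$, the norms $\tn\cdot_p$ and $\|\cdot\|_p$ are equivalent.
\item[(N2)] $\rho_p(f(Y),S)\le\osc_S(f)$ for $Y=X$ and $Y=X^n$.
\item[(N3)] If $\|F_n\|_2\to0$ and $\sum_j2^{j/2}\sup_n\rho_2(F_n,2^j)<\infty$, then $\tn{F_n}_2\to0$.
\end{itemize}
A \emph{trigonometric functional} is a finite linear combination of functionals
\begin{equation}\label{trig}
f(x)=\exp\Big(i\sum_{j=1}^k\lambda_j^\top(x_{s_j}-x_{s_{j-1}})\Big),\qquad0=s_0<\dots<s_k .
\end{equation}

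\begin{lemma}\label{lem:dense}
If $f$ is trigonometric, then $\tn{f(X^n)-f(X)}_2\to0$. The variables $f(X)$ with $f$ trigonometric are dense in $L^1(\F_\infty)$, and are $\tn\cdot_2$-dense in $\{F:\tn F_2<\infty\}$.
\end{lemma}
\begin{proof}
The first claim follows from (N1) and stochastic continuity. By uniqueness of Fourier transforms, the trigonometric variables with $s_k\le S$ are dense in $L^2(\F_S)$. It remains to let $S\to\infty$ in $F-\E[F\mid\F_S]$. This tends to zero in $L^1$ for integrable $F$. If $\tn F_2<\infty$, it tends to zero in $L^2$ and its $\rho_2(\cdot,2^j)$ is at most $\rho_2(F,2^j)$, so (N3) applies.
\end{proof}

Let $\HH=\R^{l'}\oplus L^2(\nu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $\gamma=(c,\varphi)\in\HH$, put
\[
Z^\gamma_t=c^\top W_t+\int_0^t\!\!\int\varphi(z)\,\widetilde J(ds,dz).
\]
This is a centered L\'evy process, and $\E Z_t^\gamma Z_t^{\gamma'}=t\langle\gamma,\gamma'\rangle$.

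\begin{lemma}\label{lem:psi}
Let $\tn F_2<\infty$, and let $M$ be a martingale with $M_0=0$ and $\|M_{t'}-M_t\|_2\le K\sqrt{t'-t}$ for $t\le t'$. Then $\E[FM_S]$ converges as $S\to\infty$, and $\sup_S|\E[FM_S]|\le K\tn F_2$. In particular, there is a unique $\psi(F)\in\HH$ with
\[
\langle\psi(F),\gamma\rangle=\lim_{S\to\infty}\E[FZ_S^\gamma]\quad(\gamma\in\HH),
\qquad\text{and}\qquad\|\psi(F)\|\le\tn F_2 .
\]
\end{lemma}
\begin{proof}
For $S\le1$, $|\E[FM_S]|\le K\|F\|_2$. For $2^j\le S\le2^{j+1}$, the increment $M_S-M_{2^j}$ is orthogonal to $L^2(\F_{2^j})$, so $|\E[F(M_S-M_{2^j})]|\le K2^{j/2}\rho_2(F,2^j)$. Sum over $j$, and apply the Riesz representation theorem with $M=Z^\gamma$.
\end{proof}

We call $\psi(F)$ the \emph{influence function} of $F$. For $F=f(X)$, the Mecke formula identifies it as the limit in $\HH$, as $S\to\infty$, of
\[
\Big(\E[f(X)W_S],\ \ z\mapsto\int_0^S\E\big[f(X+z\one_{[t,\infty)})-f(X)\big]dt\Big).
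\]

\section{Weak convergence for permutation averages}\label{sec:weak}
For a function $F$ of $\Delta_1,\dots,\Delta_n$, let $\Pi_nF$ be its average over all permutations of the arguments. Thus $\wh P_nf=\Pi_nf(X^n)$, and $\Pi_n$ is a contraction on each $L^p$. The first lemma is classical \cite{h48,h63}; we include the proof to display the dependence on the order.

\begin{lemma}\label{lem:U}
Let $F$ be a function of $\Delta_1,\dots,\Delta_m$, with $m\le n$, and put
$\phi(z)=\sum_{k\le m}(\E[F\mid\Delta_k=z]-\E F)$. For $p\ge2$ and a constant $C_p$ depending only on $p$,
\begin{align}
\|\Pi_nF-\E F\|_p&\le C_p\sqrt{m/n}\,\|F\|_p,\label{U1}\\
\Big\|\Pi_nF-\E F-\frac1n\sum_{k=1}^n\phi(\Delta_k)\Big\|_2&\le\frac mn\|F\|_2.\label{U2}
\end{align}
\end{lemma}
\begin{proof}
Evaluate $F$ on $q=\lfloor n/m\rfloor\ge n/(2m)$ disjoint blocks, and let $\overline F$ be the mean of these independent copies. Since $\Pi_nF=\Pi_n\overline F$, the Marcinkiewicz--Zygmund inequality for $\overline F$ gives \eqref{U1}.

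Write the Hoeffding decomposition of the symmetrized kernel as
\[
\Pi_mF=\E F+\sum_{j=1}^m\ \sum_{A\subset\{1,\dots,m\},\,|A|=j}K_j(\Delta_A),\qquad K_1=\phi/m .
\]
The terms of different orders in $\Pi_nF$ are orthogonal. The term of order $j$ is $\binom mj\binom nj^{-1}\sum_AK_j(\Delta_A)$, summed over the $j$-subsets of $\{1,\dots,n\}$. Its variance is $\binom mj/\binom nj\le(m/n)^j$ times that of the term of order $j$ in $\Pi_mF$. Summing over $j\ge2$ gives \eqref{U2}.
\end{proof}

\begin{lemma}\label{lem:moment}
For $p\ge2$ and every functional $f$ with $f(X^n)\in L^p$,
\[
\sqrt{T_n}\,\|(\wh P_n-Q_n)f\|_p\le C_p\tn{f(X^n)}_p,\qquad
\sqrt{a_n}\,\|(P_n-\wh P_n)f\|_p\le C_p\|f(X^n)\|_p .
\]
Consequently $\|\GG_nf\|_p\le C_p\tn{f(X^n)}_p$. The constants depend only on $p$.
\end{lemma}
\begin{proof}
Let $F=f(X^n)$, $m_j=n\wedge\lceil2^j/h_n\rceil$ and $F_j=\E[F\mid\F_{m_jh_n}]$. Then $F_j$ is a function of the first $m_j$ increments, $F_j=F$ for large $j$, and
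\[
\|F_{j+1}-F_j\|_p\le\|F-F_j\|_p\le2\rho_p(F,2^j).
\]
Apply \eqref{U1} to $F_0$ and to each $F_{j+1}-F_j$, and use $T_nm_j/n=m_jh_n\le2^{j+1}$. This proves the first bound. The second is the Marcinkiewicz--Zygmund inequality, applied conditionally on $X$.
\end{proof}

\begin{thm}\label{thm:clt}
Let $X$ be any L\'evy process and let $f_n$ be real measurable functionals.
\begin{itemize}
\item[(a)] If $f_n(X^n)\to F$ in $L^1$, then $P_nf_n\to\E F$ in $L^1$.
\item[(b)] If $\tn F_2<\infty$ and $\tn{f_n(X^n)-F}_2\to0$, then
\begin{gather}
\big\|\sqrt{T_n}(\wh P_n-Q_n)f_n-T_n^{-1/2}Z^{\psi(F)}_{T_n}\big\|_2\to0,\label{linear}\\
\GG_nf_n\leadsto N\big(0,\ \alpha\|\psi(F)\|^2+(1-\alpha)\Var F\big).\label{clt}
\end{gather}
\end{itemize}
\end{thm}
\begin{proof}
For a fixed trigonometric $f$, (a) follows from Lemmas~\ref{lem:dense} and~\ref{lem:moment}. The general case follows by density, since $\|P_n(f_n-f)\|_1\le\|f_n(X^n)-f(X^n)\|_1$.

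In (b), replace $(f_n,F)$ by $(f,f(X))$ with $f$ trigonometric. By Lemmas~\ref{lem:dense}, \ref{lem:psi} and~\ref{lem:moment}, this changes the random variables in \eqref{linear} and \eqref{clt} by at most $C\tn{F-f(X)}_2+o(1)$ in $L^2$. The limit variance is also continuous in this norm. By density, it suffices to treat a fixed trigonometric $f$.

For \eqref{linear}, extend $\psi$ and $Z$ complex-linearly and $\langle\cdot,\cdot\rangle$ bilinearly, and let $f$ be as in \eqref{trig}. Put
\[
\gamma_\lambda=\big(i\sigma^\top\lambda,\ z\mapsto e^{i\lambda^\top z}-1\big),
\qquad\text{so that}\qquad\|\gamma_\lambda\|^2=-2\,\mathrm{Re}\,\Psi(\lambda).
\]
Differentiating the L\'evy--Khintchine formula of $(X,Z^\gamma)$ in its last argument gives
\begin{equation}\label{cov}
\E\big[e^{i\lambda^\top(X_t-u)}Z_t^\gamma\big]=te^{t\Psi(\lambda)}\langle\gamma_\lambda,\gamma\rangle .
\end{equation}
By independence of increments,
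\begin{equation}\label{psitrig}
\psi(f(X))=Pf\sum_j(s_j-s_{j-1})\gamma_{\lambda_j}.
\end{equation}
Let $Y_k(\lambda)=e^{i\lambda^\top\Delta_k-h_n\Psi(\lambda)}-1$. By \eqref{cov}, $Z_{h_n}^{\gamma_\lambda}$ is the orthogonal projection of $Y_1(\lambda)$ on the space of all $Z_{h_n}^\gamma$. Hence
\[
\|Y_1(\lambda)-Z^{\gamma_\lambda}_{h_n}\|_2^2=e^{h_n\|\gamma_\lambda\|^2}-1-h_n\|\gamma_\lambda\|^2=O(h_n^2).
\]
Summing $n$ independent centered copies yields
\begin{equation}\label{sumY}
T_n^{-1/2}\Big\|\sum_{k=1}^nY_k(\lambda)-Z_{T_n}^{\gamma_\lambda}\Big\|_2=O(\sqrt{h_n}).
\end{equation}
For large $n$, $f(X^n)$ is a product of $m=O(1/h_n)$ independent factors, of which $m_j=\lfloor s_j/h_n\rfloor-\lfloor s_{j-1}/h_n\rfloor$ have the form $e^{i\lambda_j^\top\Delta_k}$. The function $\phi$ of Lemma~\ref{lem:U} therefore satisfies $\phi(\Delta_k)=Q_nf\sum_jm_jY_k(\lambda_j)$. As $\sqrt{T_n}\,m/n=O(T_n^{-1/2})$, \eqref{U2} gives
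\[
\Big\|\sqrt{T_n}(\wh P_n-Q_n)f-Q_nf\sum_j\frac{m_jh_n}{\sqrt{T_n}}\sum_{k=1}^nY_k(\lambda_j)\Big\|_2\to0 .
\]
Since $Q_nf\to Pf$ and $m_jh_n\to s_j-s_{j-1}$, \eqref{linear} follows from \eqref{psitrig} and \eqref{sumY}.

Finally, let $f$ be real and trigonometric. By \eqref{linear} and the classical central limit theorem, $\sqrt{T_n}(\wh P_n-Q_n)f\leadsto N(0,\|\psi(f(X))\|^2)$. Given $X$, $\sqrt{a_n}(P_n-\wh P_n)f$ is a normalized sum of bounded i.i.d.\ variables, whose variance $\wh P_nf^2-(\wh P_nf)^2$ tends to $\Var f(X)$ in probability. Its conditional characteristic function thus converges in probability to that of $N(0,\Var f(X))$. The two terms converge jointly to independent limits, and \eqref{clt} follows.
\end{proof}

\begin{remark}
For a functional of $x|_{[0,S]}$, part (b) requires only $f(X^n)\to f(X)$ in $L^2$. In this case the Cauchy--Schwarz inequality gives $\|\psi(f(X))\|^2\le S\,\Var f(X)$. The right side is the variance obtained by cutting the record into $T_n/S$ independent paths.
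\end{remark}

\begin{remark}
The weights $2^{j/2}$ cannot be replaced by $2^{\beta j}$ with $\beta<1/2$. Take $X=W$, $F=\int_0^\infty(1+t)^{-1}dW_t$ and $f_n(X^n)=\sum_k(1+t_k)^{-1}\Delta_k$. Both variables have $\rho_2(\cdot,S)\le S^{-1/2}$, so the weakened hypotheses hold. However, $\wh P_nf_n=W_{T_n}n^{-1}\sum_k(1+t_k)^{-1}$ has standard deviation of order $T_n^{-1/2}\log T_n$.
\end{remark}

\section{Main results for M-estimation}\label{sec:main}
\subsection{Consistency results}
Call $f$ \emph{admissible} if $f(X^n)\to f(X)$ in $L^1$. An \emph{envelope} $\omega_{\theta,\delta}$ is a measurable functional with $|h_{\theta'}-h_\theta|\le\omega_{\theta,\delta}$ whenever $\theta'\in\Theta$ and $|\theta'-\theta|\le\delta$.

\begin{thm}\label{thm:consist}
Let $\Theta$ be compact and let $\theta_0$ be the unique minimizer of $Ph_\theta$. Suppose that each $h_\theta$ is admissible and has admissible envelopes with $P\omega_{\theta,\delta}\to0$ as $\delta\downarrow0$. Then $\wh\theta_n\toP\theta_0$.
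\end{thm}
\begin{proof}
Given $\eps>0$, cover $\Theta$ by finitely many balls, with centers $\theta^j$ and envelopes $\omega_j$ satisfying $P\omega_j<\eps$. By Theorem~\ref{thm:clt}(a),
\[
\sup_\theta|(P_n-P)h_\theta|\le\max_j\big\{|(P_n-P)h_{\theta^j}|+P_n\omega_j+P\omega_j\big\}\le2\eps+o_p(1).
\]
The map $\theta\mapsto Ph_\theta$ is continuous, so its minimum is well separated, and consistency follows.
\end{proof}

This contains \cite[Theorem~4.1]{ss}. Indeed, $X^n\to X$ almost surely in the Skorokhod topology on each fixed interval, as shown in the proof of \cite[Theorem~3.1]{ss}. The assumptions made there therefore imply admissibility, and the envelopes can be taken constant.

\subsection{Asymptotic normality}
Let $B\subset\Theta$ be a closed ball of positive radius centered at $\theta_0$, and let $\theta_n\to\theta_0$ be deterministic. The following conditions involve only the skeleton, and not the permutations.
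\begin{itemize}
\item[(C1)] There are $p\ge2$ with $p>d$, numbers $0<\eps_n=o(b_n^{-2})$ and envelopes such that, for large $n$ and all $\theta,\theta'\in B$,
\[
\tn{(h_{\theta'}-h_\theta)(X^n)}_p\le C(|\theta'-\theta|+\eps_n),\qquad
\tn{\omega_{\theta,\eps_n}(X^n)}_p\le C\eps_n .
\]
\item[(C2)] There is a random vector $\dot h=(\dot h_1,\dots,\dot h_d)$ with $\tn{\dot h_j}_2<\infty$ such that, for each $v\in\R^d$,
\[
\tn{b_n(h_{\theta_n+v/b_n}-h_{\theta_n})(X^n)-v^\top\dot h}_2\to0 .
\]
\item[(C3)] There is a positive definite matrix $V$ such that, whenever $v_n\to0$,
\[
Q_n(h_{\theta_n+v_n}-h_{\theta_n})=\tfrac12v_n^\top Vv_n+o(|v_n|^2+b_n^{-2}).
\]
\end{itemize}
Write $\psi_j=\psi(\dot h_j)$, $Z^\psi=(Z^{\psi_j})_{j\le d}$, $\Omega=(\langle\psi_j,\psi_k\rangle)_{j,k\le d}$ and $\Sigma=\Var\,\dot h$.

\begin{thm}\label{thm:normal}
If $\wh\theta_n\toP\theta_0$ and (C1)--(C3) hold, then \eqref{main} holds. If also $\alpha=1$, then
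\begin{equation}\label{expansion}
\sqrt{T_n}(\wh\theta_n-\theta_n)=-T_n^{-1/2}V^{-1}Z^\psi_{T_n}+o_p(1).
\end{equation}
\end{thm}
\begin{proof}
We adapt the local quadratic argument for independent observations \cite[Theorem~5.23]{v98}. Norms of suprema are understood as norms of measurable majorants.

\emph{Step 1: a maximal inequality.} We claim that, for $\theta\in B$ and $\delta\ge\eps_n$,
\begin{equation}\label{max}
\Big\|\sup_{\theta'\in B,\,|\theta'-\theta|\le\delta}|\GG_n(h_{\theta'}-h_\theta)|\Big\|_p\le C(\delta+b_n\eps_n).
\end{equation}
Let $K\ge0$ be the first integer with $2^{-K}\delta\le\eps_n$. For $k\le K$ take a $2^{-k}\delta$-net $\mathcal N_k$ of the index set, with at most $C2^{kd}$ points and $\mathcal N_0=\{\theta\}$. Link each point of $\mathcal N_k$ to a nearest point of $\mathcal N_{k-1}$. Since $\eps_n<2^{1-k}\delta$, Lemma~\ref{lem:moment} and (C1) bound the $L^p$ norm of the increment along one link by $C2^{-k}\delta$. The largest such increment has norm at most $C2^{kd/p-k}\delta$, and these bounds sum to $C\delta$ because $p>d$. If $|\theta'-\vartheta|\le\eps_n$ and $\vartheta\in\mathcal N_K$, then
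\[
|\GG_n(h_{\theta'}-h_\vartheta)|\le b_n(P_n+Q_n)\omega_{\vartheta,\eps_n}
\le|\GG_n\omega_{\vartheta,\eps_n}|+Cb_n\eps_n .
\]
The maximum of $|\GG_n\omega_{\vartheta,\eps_n}|$ over $\mathcal N_K$ has norm at most $C2^{Kd/p}\eps_n\le C\delta$. This proves \eqref{max}.

\emph{Step 2: the rate.} For $\theta_n+v/b_n\in B$, put $\mathbb Z_n(v)=b_n\GG_n(h_{\theta_n+v/b_n}-h_{\theta_n})$. By \eqref{max},
\begin{equation}\label{max2}
\Big\|\sup_{|v'-v|\le t}|\mathbb Z_n(v')-\mathbb Z_n(v)|\Big\|_p\le C(t+b_n^2\eps_n),\qquad t\ge b_n\eps_n .
\end{equation}
Taking $v=0$ and summing over $t=2^j$, $j\ge0$, gives $\sup_v|\mathbb Z_n(v)|/(1+|v|^{3/2})=O_p(1)$. Let $\wh v=b_n(\wh\theta_n-\theta_n)$. Condition (C3) holds uniformly on any sequence of shrinking balls. By consistency and approximate minimality,
\[
o_p(1)\ge b_n^2P_n(h_{\wh\theta_n}-h_{\theta_n})
=\tfrac12\wh v^\top V\wh v+\mathbb Z_n(\wh v)+o_p(1+|\wh v|^2).
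\]
Hence $\wh v=O_p(1)$.

\emph{Step 3: linearization.} Let $Y_n\in\R^d$ collect the values of $\mathbb Z_n$ at the standard basis vectors. By (C2), Theorem~\ref{thm:clt}(b) and the Cram\'er--Wold device,
\[
Y_n\leadsto N(0,\alpha\Omega+(1-\alpha)\Sigma).
\]
By (C2) and Lemma~\ref{lem:moment}, $\mathbb Z_n(v)-v^\top Y_n\toP0$ for each $v$. This convergence is uniform on bounded sets. Indeed, cover such a set by $Ct^{-d}$ balls of radius $t$. By \eqref{max2}, the largest oscillation of $\mathbb Z_n$ on these balls has $L^p$ norm at most $Ct^{1-d/p}+o(1)$, and $t$ is arbitrarily small. Thus
\[
b_n^2P_n(h_{\theta_n+v/b_n}-h_{\theta_n})=\tfrac12v^\top Vv+v^\top Y_n+o_p(1)
\]
uniformly on bounded sets. Comparing the values at $\wh v$ and at $v^*=-V^{-1}Y_n$ gives $(\wh v-v^*)^\top V(\wh v-v^*)\le o_p(1)$, which proves \eqref{main}. If $\alpha=1$, Lemma~\ref{lem:moment} and \eqref{linear} give $Y_n=T_n^{-1/2}Z_{T_n}^\psi+o_p(1)$.
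\end{proof}

We now return to the contrasts of \cite[Theorems~4.1 and~4.2]{ss}. The finite-horizon approximation used there implies $\sup_\theta\osc_S(h_\theta)\to0$. We ask for the rate
\begin{equation}\label{tail}
\eta_S:=\sup_\theta\osc_S(h_\theta)=o(1/S),\qquad S\to\infty .
\end{equation}

\begin{thm}\label{thm:smooth}
Let $\Theta$ be compact, and let the unique minimizer $\theta_0$ be interior. Suppose that the $h_\theta$ are admissible, uniformly bounded, Lipschitz in $\theta$ uniformly in the path, and satisfy \eqref{tail}. Near $\theta_0$, suppose that $s_\theta=\nabla_\theta h_\theta$ and $H_\theta=\nabla_\theta^2h_\theta$ are bounded and $H_\theta$ is Lipschitz in $\theta$, uniformly in the path. Let $V=PH_{\theta_0}$ be positive definite, and let $\theta_n$ minimize $Q_nh_\theta$.

Then the conclusions of Theorem~\ref{thm:normal} hold with $\dot h=s_{\theta_0}(X)$. Moreover,
\[
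\sqrt{T_n}(\wh P_n-Q_n)s_{\theta_0}\leadsto N(0,\Omega),\qquad
\theta_n-\theta_0=-(V+o(1))^{-1}Q_ns_{\theta_0}.
\]
In particular, $\theta_n$ can be replaced by $\theta_0$ in \eqref{main} if and only if $b_nQ_ns_{\theta_0}\to0$.
\end{thm}
\begin{proof}
Theorem~\ref{thm:consist} gives consistency. By equicontinuity $Q_nh_\theta\to Ph_\theta$ uniformly, so $\theta_n\to\theta_0$. For $\theta$ in a small ball $B$, a unit vector $e$ and small $t>0$, Taylor's formula gives
\[
\Big|e^\top s_\theta-\frac{h_{\theta+te}-h_{\theta-te}}{2t}\Big|\le Ct^2,\qquad
\Big|e^\top H_\theta e-\frac{h_{\theta+te}-2h_\theta+h_{\theta-te}}{t^2}\Big|\le Ct .
\]
So $s_\theta$ and $H_\theta$ are admissible, being uniform limits of admissible functionals. Taking $t=S^{-1/3}$ for large $S$ also gives
\begin{equation}\label{oscs}
\sup_{\theta\in B}\osc_S(s_\theta)\le CS^{-2/3},\qquad S\ge1 .
\end{equation}
Hence $\osc_S(h_{\theta'}-h_\theta)\le C|\theta'-\theta|S^{-2/3}$ on $B$. By (N2), (C1) holds for any $p$, with $\eps_n=b_n^{-3}$ and constant envelopes.

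The variable in (C2) and the variable $s_{\theta_0}(X^n)-s_{\theta_0}(X)$ are bounded and tend to zero in probability. By \eqref{oscs}, (N2) and (N3), both tend to zero in $\tn\cdot_2$. This proves (C2) and, by \eqref{linear}, the limit for the score.

Finally, $Q_nH_\theta\to V$ as $n\to\infty$ and $\theta\to\theta_0$, and $Q_ns_{\theta_n}=0$ for large $n$. Taylor expansions of $Q_nh_\theta$ and $Q_ns_\theta$ at $\theta_n$ give (C3) and the formula for $\theta_n-\theta_0$. A deterministic shift preserves the limit in \eqref{main} exactly when it tends to zero.
\end{proof}

\subsection{Asymptotic efficiency}
Let $\HH_0$ be the dense subspace of those $\gamma=(c,\varphi)\in\HH$ for which $\varphi$ is bounded and vanishes near zero. For $\gamma\in\HH_0$, let $P^\gamma$ be the Esscher transform with density
\[
D^\gamma_t=e^{Z_t^\gamma-t\kappa(\gamma)}\ \text{ on }\F_t,\qquad
\kappa(\gamma)=\tfrac12|c|^2+\int(e^\varphi-1-\varphi)\,d\nu .
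\]
It is the law of a L\'evy process with the same $\sigma$, L\'evy measure $e^\varphi\nu$ and a modified drift. Let $\theta(\gamma)$ be a minimizer of $P^\gamma h_\theta$, and put $\gamma_n=\gamma/\sqrt{T_n}$. An estimator $\widetilde\theta_n$ is \emph{regular} if $\sqrt{T_n}(\widetilde\theta_n-\theta(\gamma_n))$ has a limit law under $P^{\gamma_n}$ that does not depend on $\gamma\in\HH_0$.

\begin{thm}\label{thm:eff}
Assume the conditions of Theorem~\ref{thm:consist} with $\theta_0$ interior, together with \eqref{tail} and $\sup_\theta Ph_\theta^2<\infty$. Suppose that $V$ is positive definite, $\tn{\dot h_j}_2<\infty$, and, as $v\to0$,
\begin{equation}\label{dqm}
\begin{split}
P(h_{\theta_0+v}-h_{\theta_0})&=\tfrac12v^\top Vv+o(|v|^2),\\
\tn{(h_{\theta_0+v}-h_{\theta_0})(X)-v^\top\dot h}_2&=o(|v|).
\end{split}
\end{equation}
Let $G\sim N(0,V^{-1}\Omega V^{-1})$, and let $\widetilde\theta_n$ be any, possibly randomized, estimator based on $(X_t)_{t\le T_n}$.
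\begin{itemize}
\item[(a)] If $\widetilde\theta_n$ is regular, its limit law is that of $G$ plus an independent vector.
\item[(b)] If $w\ge0$ is bounded and continuous with symmetric convex sublevel sets, then
\[
\sup_{I\subset\HH_0\text{ finite}}\ \liminf_{n}\ \max_{\gamma\in I}\
\E^{\gamma_n}w\big(\sqrt{T_n}(\widetilde\theta_n-\theta(\gamma_n))\big)\ge\E w(G).
\]
\item[(c)] If \eqref{expansion} holds with $\theta_n=\theta_0$, then $\wh\theta_n$ is regular with limit $G$ and attains equality in (b).
\end{itemize}
\end{thm}
\begin{proof}
The map $\theta\mapsto h_\theta(X)$ is continuous in $L^1$ and bounded in $L^2$, so $\E[D_S^\gamma h_\theta(X)]$ is continuous in $\theta$. Stopping the path at $S$ shows that
\begin{equation}\label{stop}
|P^\gamma h_\theta-\E[D_S^\gamma h_\theta(X)]|\le2\eta_S .
\end{equation}
Hence $P^\gamma h_\theta$ is continuous in $\theta$, and $\theta(\gamma)$ exists.

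Fix $\gamma$ and let $\eps\downarrow0$. We have $\kappa(\eps\gamma)=\eps^2\|\gamma\|^2/2+O(\eps^3)$. For fixed $S$, $(D_S^{\eps\gamma}-1)/\eps\to Z_S^\gamma$ in $L^2$, since $Z_S^\gamma$ has all exponential moments. By \eqref{stop}, $P^{\eps\gamma}h_\theta\to Ph_\theta$ uniformly, and so $\theta(\eps\gamma)\to\theta_0$.

Now take $S=\eps^{-2}$. Since $\E(D_t^{\eps\gamma})^2=\exp\{t(\kappa(2\eps\gamma)-2\kappa(\eps\gamma))\}$, the martingale $(D^{\eps\gamma}_{t\wedge S}-1)/\eps$ satisfies Lemma~\ref{lem:psi} with $K$ independent of small $\eps$. The linear forms
\[
F\mapsto\eps^{-1}\E[(D_S^{\eps\gamma}-1)F]
\]
are therefore uniformly bounded for $\tn\cdot_2$. They converge to $\langle\psi(F),\gamma\rangle$ when $F$ has a finite horizon, and hence whenever $\tn F_2<\infty$. Put $g=(\langle\psi_j,\gamma\rangle)_{j\le d}$. From \eqref{dqm}, \eqref{stop} and $\eta_S=o(\eps^2)$ we obtain
\[
P^{\eps\gamma}(h_{\theta_0+v}-h_{\theta_0})=\tfrac12v^\top Vv+\eps v^\top g+o(|v|^2+\eps^2)
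\]
as $(v,\eps)\to0$. Comparing the minimizer first with $v=0$ and then with $v=-\eps V^{-1}g$ gives
\begin{equation}\label{deriv}
\theta(\eps\gamma)=\theta_0-\eps V^{-1}g+o(\eps).
\end{equation}

Next, $\log D_{T_n}^{\gamma_n}=T_n^{-1/2}Z_{T_n}^\gamma-\|\gamma\|^2/2+o(1)$, so the experiments are locally asymptotically normal with index space $\HH_0$. By \eqref{deriv}, the coordinates of the parameter have derivatives represented by elements of $\HH=\overline{\HH_0}$ with Gram matrix $V^{-1}\Omega V^{-1}$. In this situation (a) and (b) are the convolution and local asymptotic minimax theorems \cite[Theorems~3.11.2 and~3.11.5]{vw96}. For (c), Le Cam's third lemma and \eqref{expansion} give $\sqrt{T_n}(\wh\theta_n-\theta_0)\leadsto G-V^{-1}g$ under $P^{\gamma_n}$. Combine this with \eqref{deriv}.
\end{proof}

We call $\wh\theta_n$ \emph{efficient} when (c) applies. The assumptions of Theorem~\ref{thm:smooth} imply those of Theorem~\ref{thm:eff}, by Taylor's formula, \eqref{oscs} and (N3).

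\section{Examples}\label{sec:example}
From now on $X$ is real valued, $\sigma\ge0$, and $r>0$ is a discount rate. Fix a default level $\xi<u$ and put
\[
\tau(x)=\inf\{t:x_t<\xi\},\qquad\tau=\tau(X),\qquad\tau^n=\tau(X^n).
\]
Clearly $\tau^n\ge\tau$. If $X_t<\xi$, then by right continuity $X<\xi$ on an interval starting at $t$. It follows that $\tau^n\to\tau$ on every path.

\subsection{Crossings missed by the grid}
Let $\mathbf e$ be an independent exponential time of rate $r$. For $x\ge0$ and a mesh $h\le1$, let $\tau_x$ and $\tau_x^h$ be the first times in $[0,\infty)$ and in $\{0,h,2h,\dots\}$, respectively, at which $X<u-x$. Define
\[
\Phi(x)=\P(\tau_x>\mathbf e)=1-\E e^{-r\tau_x},\qquad\Phi_h(x)=\P(\tau_x^h>\mathbf e),
\]
and set both to zero for $x<0$. These functions are nondecreasing. By Lebesgue's theorem, the set
\[
\mathcal R=\Big\{x\ge0:\ \sup_{y>0}\frac{\Phi(x+y)-\Phi(x)}y<\infty\Big\}
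\]
contains almost every $x\ge0$. Removing the jumps larger than one and using Doob's inequality gives
\begin{equation}\label{small}
\E\Big[1\wedge\sup_{t\le h}|X_t-u|^2\Big]\le Kh,
\end{equation}
where $K\ge1$ depends only on an upper bound for $|\mu|+\sigma^2+\int(1\wedge z^2)\,\nu(dz)$.

\begin{lemma}\label{lem:miss}
For every real L\'evy process,
\begin{equation}\label{integrated}
\int_0^\infty e^{-x}\{\Phi_h(x)-\Phi(x)\}\,dx\le3(r+K)h+9\sqrt{Kh},
\end{equation}
and $0\le\Phi_h(x)-\Phi(x)\le C_x\sqrt h$ for each $x\in\mathcal R$. If $\sigma>0$, then $\mathcal R=[0,\infty)$.
\end{lemma}
\begin{proof}
Let $O_x=u-x-X_{\tau_x}\ge0$ be the overshoot. The strong Markov property gives
\begin{equation}\label{renewal}
\Phi(x+y)-\Phi(x)=\E[e^{-r\tau_x}\Phi(y-O_x)],\qquad x,y\ge0 .
\end{equation}
In particular $\Phi$ is subadditive on $[0,\infty)$, and the same argument applies to $\Phi_h$.

Let $\zeta$ be an independent copy of $\sup_{t\le h}(X_t-u)$. For $x,z\ge0$ we have
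\begin{equation}\label{onecell}
\Phi_h(x)-\Phi(x+z)\le\P(\tau_{x+z}\le\mathbf e<\tau_x^h)
\le rh+\E[e^{-r\tau_{x+z}}\Phi_h(\zeta-z-O_{x+z})].
\end{equation}
To see this, let $\tau'$ be the first grid time after $\tau_{x+z}$. The event $\tau_{x+z}\le\mathbf e<\tau'$ has probability at most $rh$. If $\tau'\le\mathbf e$, the conditional probability that the skeleton survives is at most $\Phi_h(X_{\tau'}-u+x)$. The argument of $\Phi_h$ is at most $\sup_{t\le h}(X_{\tau_{x+z}+t}-X_{\tau_{x+z}})-z-O_{x+z}$, and this supremum is independent of $\F_{\tau_{x+z}}$.

Take $z=\sqrt{2Kh}$ and write $\beta=(r+K)h$. Subadditivity gives
$\Phi_h(\zeta-z)\le\lfloor\zeta/z\rfloor\Phi_h(z)\le(\zeta/z)^2\Phi_h(z)$.
Use this on $\{\zeta\le1\}$, and use $\Phi_h\le1$ elsewhere. Then \eqref{small} and \eqref{onecell} yield
\[
\Phi_h(x)\le\Phi(x+z)+\beta+\tfrac12\Phi_h(z),\qquad x\ge0 .
\]
The case $x=z$ shows that $\frac12\Phi_h(z)\le2\Phi(z)+\beta$. Therefore
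\[
\Phi_h(x)\le3\Phi(x+z)+2\beta\qquad\text{for all }x\in\R .
\]
Insert this bound in \eqref{onecell}, now used with zero in place of $z$, and again separate the event $\{\zeta>1\}$. With $Y=\sqrt{2Kh}+(\zeta\wedge1)$, \eqref{renewal} gives
\[
\Phi_h(x)-\Phi(x)\le3\beta+3\E[e^{-r\tau_x}\Phi(Y-O_x)]=3\beta+3\E[\Phi(x+Y)-\Phi(x)].
\]
Since $\E Y\le3\sqrt{Kh}$, the bound on $\mathcal R$ follows. So does \eqref{integrated}, because
\begin{equation}\label{L1}
\int_0^\infty\{\Phi(x+y)-\Phi(x)\}\,dx\le y .
\end{equation}

If $\sigma>0$, the process creeps downwards, that is, $\P(\tau_x<\infty,O_x=0)>0$ for all $x>0$; see \cite[Theorem~7.11]{k14}. By \eqref{renewal} and \eqref{L1},
\[
\Phi(y)\int_0^\infty\E[e^{-r\tau_x};O_x=0]\,dx\le y .
\]
Thus $\Phi(x+y)-\Phi(x)\le\Phi(y)\le Cy$ for every $x\ge0$.
\end{proof}

\subsection{Default-related discounted losses}
For a horizon $0<T\le\infty$, the contrast of \cite[Section~5.1]{ss} is
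\[
h_\theta(x)=\int_0^{\tau(x)\wedge T}e^{-rt}U_\theta(t,x_t)\,dt .
\]
Assume that $U$ and its $\theta$-derivatives up to order three are bounded, for $\theta$ in a convex neighborhood of the compact set $\Theta$. Assume also that $U$ and $\nabla_\theta U$ are uniformly Lipschitz in the space variable.

\begin{prop}\label{prop:default}
Suppose that $\theta_0$ is the unique minimizer, is interior, and has a positive definite Hessian $V$. Then Theorem~\ref{thm:smooth} applies, for every real L\'evy process. If $u-\xi\in\mathcal R$, in particular if $\sigma>0$, then
\[
|\theta_n-\theta_0|\le C(\sqrt{h_n}+e^{-rT_n}).
\]
If in addition $b_n^2h_n\to0$, then \eqref{main} holds with $\theta_0$ in place of $\theta_n$, and $\wh\theta_n$ is efficient when $\alpha=1$.
\end{prop}
\begin{proof}
We have $\tau^n\to\tau$ and $X_t^n\to X_t$ for almost every $t$, so $h_\theta$ is admissible by dominated convergence. Differentiation under the integral gives the smoothness conditions, and $\eta_S\le Ce^{-rS}$. Since $Ps_{\theta_0}=0$, splitting the integral at $\tau$ gives
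\begin{align*}
|Q_ns_{\theta_0}|&\le C\int_0^\infty e^{-rt}\E[1\wedge|X_t^n-X_t|]\,dt+C\,\E[e^{-r\tau}-e^{-r\tau^n}]\\
&\le C\big\{\sqrt{h_n}+e^{-rT_n}+\Phi_{h_n}(u-\xi)-\Phi(u-\xi)\big\}.
\end{align*}
Apply Lemma~\ref{lem:miss} and Theorems~\ref{thm:smooth} and~\ref{thm:eff}, noting that $b_ne^{-rT_n}\to0$.
\end{proof}

The path regularity assumed in \cite[Proposition~5.1]{ss} is not needed. Since $b_n^2\le T_n$, the condition $b_n^2h_n\to0$ follows from $nh_n^2\to0$.

\begin{remark}\label{rem:sharp}
The condition $b_n^2h_n\to0$ is sharp. Take $X=\pi+W$, $\xi=0$, $T=\infty$, $\Theta=[-1,1]$ and $U_\theta(t,z)=(\theta-\sin z)^2/2$. Dynkin's formula for the sine gives $\theta_0=0$. Its discrete version, with $h=h_n$ and $O=-X_{\tau_\pi^h}$, gives
\[
Q_ns_0=-\frac{1-e^{-rh}}{r(1-e^{-(r+1/2)h})}\,\E[e^{-r\tau^h_\pi}\sin O]+R_n,\qquad|R_n|\le Ce^{-rT_n}.
\]
The event $\{O>1\}$ contributes at most $\sum_ke^{-rkh}\P(W_h<-1)\le Ch$ to the expectation. Given $\F_\tau$, with probability bounded below, the next grid value lies in $[0,\sqrt h]$ and the following increment lies in $[-3\sqrt h,-2\sqrt h]$. In that case $O\in[\sqrt h,3\sqrt h]$. For small $h$ the expectation is therefore at least a positive multiple of $\sqrt h$. By Theorem~\ref{thm:smooth}, centering at $\theta_0$ is valid only if $b_n^2h_n\to0$.
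\end{remark}

\subsection{Dividends up to ruin}
Let $\Theta$ be a compact interval and $g:\Theta\to[0,S]$ a Lipschitz maturity function, with $S<\infty$. The unsmoothed criterion studied numerically in \cite[Section~6]{ss} is $h_\theta=-R_\theta$, where
\[
R_\theta(x)=\int_0^{\tau(x)\wedge g(\theta)}e^{-rt}\one_{\{x_t\ge\theta\}}\,dt,\qquad M(\theta)=PR_\theta .
\]
We have normalized the payment rate to one and absorbed the evaluation horizon into $g$. The sample criterion is discontinuous in $\theta$.

\begin{thm}\label{thm:div}
Let $\sigma>0$, let $\mu$ and $\nu$ be arbitrary, and let $\theta_0$ be the unique maximizer of $M$.
\begin{itemize}
\item[(a)] $\wh\theta_n\toP\theta_0$.
\item[(b)] Suppose that $\theta_0$ is interior, $\theta_0>\xi$, $\theta_0\ne u$, $g$ is $C^2$ near $\theta_0$, and $g_0=g(\theta_0)>0$. Then $V=-M''(\theta_0)$ exists. If $V>0$ and $b_n^2h_n\to0$, then \eqref{main} holds with $\theta_n=\theta_0$ and
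\[
\dot h=\int_0^{\tau\wedge g_0}e^{-rt}\,dL_t-g'(\theta_0)e^{-rg_0}\one_{\{\tau>g_0,\ X_{g_0}\ge\theta_0\}},
\]
where $L$ is the occupation density of $X$ at $\theta_0$. If also $\alpha=1$, then $\wh\theta_n$ is efficient.
\end{itemize}
\end{thm}
\begin{proof}
Write $h=h_n$ and assume $T_n>S+1$. The variable $X_t-u$ has a continuous density $p_t\le Ct^{-1/2}$. For each $t>0$ we have $\P(\tau=t)=0$, since $\tau=t$ forces a jump at $t$ or $X_t=\xi$.

\emph{Step 1: consistency and (C1).} For an interval $I$, let $A_I(x)=\int_0^S\one_I(x_t)\,dt$. Uniformly in the starting point,
\[
\E A_I(X)\le C|I|,\qquad\E\sum_{kh\le S}h\one_I(X_{kh})\le C(|I|+h).
\]
Expanding a $k$th power, ordering the times and using the Markov property gives
\begin{equation}\label{kac}
\|A_I(X)\|_k\le C_k|I|,\qquad\|A_I(X^n)\|_k\le C_k(|I|+h),\qquad k=1,2,\dots
\end{equation}
The functional $\omega_{\theta,\delta}=C\delta+A_{[\theta-\delta,\theta+\delta]}$ is an envelope. Both it and $R_\theta$ are admissible, because $X$ spends no time at any fixed level. Theorem~\ref{thm:consist} gives (a). In the setting of (b), \eqref{kac} and (N1) give (C1) with $p=2$ and $\eps_n=h_n$.

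\emph{Step 2: (C2).} Let $I_\delta$ be the interval between $\theta_0$ and $\theta_0+\delta$, closed on the left and open on the right, and put $\ell_t^\delta(x)=|\delta|^{-1}\int_0^t\one_{I_\delta}(x_s)\,ds$. Then
\begin{equation}\label{quot}
\frac{h_{\theta_0+\delta}-h_{\theta_0}}\delta(x)
=\int_0^{\tau(x)\wedge g_0}e^{-rt}d\ell_t^\delta(x)
-\frac1\delta\int_{g_0}^{g(\theta_0+\delta)}e^{-rt}\one_{\{t<\tau(x),\,x_t\ge\theta_0+\delta\}}dt .
\end{equation}
By dominated convergence, as $\delta,\delta'\to0$,
\[
\E[\ell_t^\delta(X)\ell_t^{\delta'}(X)]\to2\iint_{0<s<s'<t}p_s(\theta_0-u)\,p_{s'-s}(0)\,ds\,ds' .
\]
So $\ell_t^\delta(X)$ converges in $L^2$, and its limit is $L_t$. The argument for \eqref{kac} gives $\|L_{t'}-L_t\|_4\le C|t'-t|^{1/2}$, so $L$ has a continuous nondecreasing version.

For $h\le s\le S$, $X_s^n$ has a density bounded by $Cs^{-1/2}$ and is independent of $X_s-X_s^n$. The indicators $\one_{I_\delta}(X_s^n)$ and $\one_{I_\delta}(X_s)$ differ only if $X_s^n$ is within $|X_s-X_s^n|$ of an endpoint of $I_\delta$. By \eqref{small},
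\[
\E|\ell_t^\delta(X^n)-\ell_t^\delta(X)|\le C\sqrt h/|\delta|,\qquad t\le S.
\]
This tends to zero for $\delta=v/b_n$ with $v\ne0$. By monotonicity and continuity of $L$, $\ell^\delta(X^n)\to L$ uniformly on $[0,S]$ in probability. Since $\tau^n\to\tau$, the first term of \eqref{quot} at $x=X^n$ converges in probability to the first term of $\dot h$.

Almost surely, $X$ is continuous at $g_0$, $X_{g_0}\ne\theta_0$ and $\tau\ne g_0$. The second term therefore converges as well. By \eqref{kac} the quotients are bounded in $L^4$, so they converge in $L^2$. This proves (C2). The same argument at $x=X$ proves the second line of \eqref{dqm}.

\emph{Step 3: smoothness of $M$.} Let $\Gamma(t,y)=\P(X_t-u\ge y)$. We claim that, for each $c>0$,
\begin{equation}\label{Gamma}
\partial_y\Gamma,\ \partial_y^2\Gamma,\ \partial_t\Gamma\ \text{ are continuous and bounded on }(0,S+1]\times\{|y|\ge c\}.
\end{equation}
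Condition on $Y_t=X_t-u-\sigma W_t$, so that $\Gamma$ is the expectation of a Gaussian tail. On $\{|Y_t|\le c/2\}$, the first two $y$-derivatives of this tail are bounded uniformly in $t$. On the complement, which has probability $O(t)$, they are $O(1/t)$. This proves the claim for the $y$-derivatives. For $t>0$ the function $\Gamma(t,\cdot)$ is smooth with bounded derivatives, and $\Gamma(t+s,y)=\E\,\Gamma(t,y-X_s+u)$. Dynkin's formula gives
\[
\partial_t\Gamma=-\mu\partial_y\Gamma+\tfrac12\sigma^2\partial_y^2\Gamma
+\int\big\{\Gamma(t,y-z)-\Gamma(t,y)+z\one_{\{|z|\le1\}}\partial_y\Gamma(t,y)\big\}\nu(dz).
\]
By the bounds already proved, with $c/2$ in place of $c$, the integrand is at most $C(1\wedge z^2)$ in absolute value. This proves \eqref{Gamma}. Also, $\Gamma(\cdot,y)$ is continuous at zero for $y\ne0$.

Choose $c$ and $B$ so that $\theta>\xi+c$, $|\theta-u|>c$ and $g(\theta)>0$ on $B$, and $g$ is $C^2$ there. Put $G(t,y)=\int_0^{t\vee0}e^{-rs}\Gamma(s,y)\,ds$. The strong Markov property gives
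\[
M(\theta)=G(g(\theta),\theta-u)-\E\big[e^{-r\tau}G(g(\theta)-\tau,\theta-X_\tau);\tau<\infty\big].
\]
The first term is $C^2$ on $B$ by \eqref{Gamma}. In the second, $\theta-X_\tau>c$, and $\Gamma(0,y)=0$ for $y>0$. The integrand is therefore $C^1$ in $\theta$, with a uniformly bounded and uniformly Lipschitz derivative. It is twice differentiable at $\theta_0$ unless $\tau=g_0$. By dominated convergence, $M''(\theta_0)$ exists. Since $M'(\theta_0)=0$, the first line of \eqref{dqm} follows.

\emph{Step 4: (C3).} We show that
\begin{equation}\label{bias}
|(Q_n-P)(R_\theta-R_{\theta_0})|\le C\big(h+\sqrt h\,|\theta-\theta_0|\big),\qquad\theta\in B .
\end{equation}
Since $h=o(b_n^{-2})$, the right side is $o(b_n^{-2}+|\theta-\theta_0|^2)$, so \eqref{bias} and Step~3 imply (C3).

For $t\le S$ let $\underline t=h\lfloor t/h\rfloor$. For $s=t$ and $s=\underline t$, the Markov property at the grid time $\tau^n$ gives
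\[
\P(X_s\ge\theta,\tau^n>t)=\Gamma(s,\theta-u)-\E[\Gamma(s-\tau^n,\theta-X_{\tau^n});\tau^n\le\underline t].
\]
By \eqref{Gamma}, the two values differ by at most $Ch$. Hence, uniformly on $B$,
\[
(Q_n-P)R_\theta=\E\int_0^{g(\theta)}e^{-rt}\one_{\{X_t\ge\theta,\ \tau\le t<\tau^n\}}\,dt+O(h).
\]
Let $\varsigma=\inf\{t\ge\tau:X_t>\xi+c\}$ and $E_n=\{\varsigma\le S,\ \varsigma<\tau^n\}$. The integrand vanishes unless $E_n$ occurs and $t\ge\varsigma$. By the strong Markov property at $\varsigma$ and Step~1, the left side of \eqref{bias} is at most $Ch+C|\theta-\theta_0|\P(E_n)$.

Suppose that $E_n$ occurs, $\mathbf e>\varsigma$, and $X\ge X_\varsigma-c$ on $[\varsigma,\mathbf e]$. Then $\tau\le\mathbf e<\tau_{u-\xi}^h$. By Lemma~\ref{lem:miss},
\[
e^{-rS}\Phi(c)\,\P(E_n)\le\Phi_h(u-\xi)-\Phi(u-\xi)\le C\sqrt h .
\]
Right continuity of $X$ gives $\Phi(c)>0$, and \eqref{bias} follows. Theorems~\ref{thm:normal} and~\ref{thm:eff} now give (b).
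\end{proof}

\section{Optimality of the sampling condition}\label{sec:minimax}
Remark~\ref{rem:sharp} concerns the quasi-process estimator. We now show that a comparable discretization error affects every estimator. We take as target the function $\Phi$, which is the expected default loss with $U\equiv r$ and $T=\infty$, viewed as a function of $u-\xi$.

Let $\mathcal C$ be the class of real L\'evy processes with $|\mu|+\sigma^2+\int(1\wedge z^2)\,\nu(dz)\le2$. The risk of an estimator $\widetilde\Phi$ based on $\Delta_1,\dots,\Delta_n$ is
\[
\mathfrak R_n(\widetilde\Phi)=\sup_{\mathcal C}\E\int_0^\infty e^{-x}|\widetilde\Phi(x)-\Phi(x)|\,dx .
\]
The quasi-process estimator is $\wh\Phi_n(x)=P_nf_x$, where $f_x$ is the path functional $1-e^{-r\tau_x}$.

\begin{thm}\label{thm:minimax}
Let $a_n\ge T_n$. There are $c,C>0$, depending only on $r$, such that for large $n$
\[
c\Big(\frac1{\sqrt{T_n}}+\sqrt{\frac{h_n}{\log n}}\Big)\le\inf_{\widetilde\Phi}\mathfrak R_n(\widetilde\Phi)
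\le\mathfrak R_n(\wh\Phi_n)\le C\Big(\frac1{\sqrt{T_n}}+\sqrt{h_n}\Big).
\]
In particular, no estimator has risk $O(T_n^{-1/2})$ if $nh_n^2/\log n\to\infty$.
\end{thm}
\begin{proof}
Since $\osc_S(f_x)\le e^{-rS}$, Lemma~\ref{lem:moment} gives $\E|(P_n-Q_n)f_x|\le CT_n^{-1/2}$. Also $|Q_nf_x-\Phi_{h_n}(x)|\le e^{-rT_n}$. The upper bound follows from \eqref{integrated}.

For the lower bound, put $m=\int_0^\infty e^{-x}\Phi(x)\,dx=\E\exp(\inf_{t\le\mathbf e}X_t-u)$. Suppose that two members of $\mathcal C$ have values $m_0,m_1$ and sample laws at total variation distance at most $1/2$. Le Cam's two-point bound then gives $\mathfrak R_n(\widetilde\Phi)\ge|m_0-m_1|/4$.

First take Brownian motions with $\sigma=1$ and drifts $0$ and $T_n^{-1/2}$. Their Kullback--Leibler divergence on $[0,T_n]$ is $1/2$, and $\Phi(x)=1-\exp\{-(\mu+\sqrt{\mu^2+2r})x\}$. Pinsker's inequality gives the term $T_n^{-1/2}$.

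For the other term we match characteristic exponents at low frequencies, a device used by Neumann and Rei{\ss}~\cite{nr09} and Jacod and Rei{\ss}~\cite{jr14}. Let $k_0(z)=c_0z^{-4}\sin^4(z/4)$, normalized by $\int z^2k_0(z)\,dz=1/2$. Its Fourier transform $\wh k$ is continuous, positive on $(-1,1)$ and zero elsewhere. Put $k_1(z)=k_0(z)(1+\cos3z)$ and $\eps=\sqrt{h_n/(2\log n)}$. For $j=0,1$ take
\[
\mu=0,\qquad\sigma=1,\qquad\nu_j(dz)=\eps^{-3}k_j(z/\eps)\,dz .
\]
These processes are symmetric and belong to $\mathcal C$, as $\int z^2\,d\nu_j\le1$. The functions $\phi_j=-\Psi_j$ satisfy
\begin{equation}\label{exponents}
\frac{\lambda^2}2\le\phi_j(\lambda)\le\lambda^2,\quad|\phi_j'(\lambda)|\le2|\lambda|,\quad
\phi_0(\lambda)-\phi_1(\lambda)=\frac{\wh k(\eps|\lambda|-3)}{2\eps^2}\ge0 .
\end{equation}
The Wiener--Hopf factorization \cite[Chapter~VI]{b96} states that
\[
-\log m=\int_0^\infty t^{-1}e^{-rt}\,\E\big[1-e^{-(X_t-u)^-}\big]\,dt .
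\]
Using symmetry, the identity $1-e^{-|x|}=\frac2\pi\int_0^\infty\frac{1-\cos\lambda x}{1+\lambda^2}\,d\lambda$, and Frullani's integral, we obtain
\[
-\log m_j=\frac1\pi\int_0^\infty\frac{\log(1+\phi_j(\lambda)/r)}{1+\lambda^2}\,d\lambda .
\]
By \eqref{exponents}, both integrals are bounded in terms of $r$. The function $\log\{(r+\phi_0)/(r+\phi_1)\}$ is nonnegative, and it is bounded below by a positive constant for $5/2\le\eps\lambda\le7/2$. Hence $m_1-m_0\ge c\eps$.

Let $q_j$ and $\chi_j$ be the density and characteristic function of $\Delta_1/\sqrt{h_n}$ in model $j$. By \eqref{exponents}, $|\chi_j(\lambda)|\le e^{-\lambda^2/2}$ and $|\chi_j'(\lambda)|\le2|\lambda|e^{-\lambda^2/2}$. Moreover $\chi_0=\chi_1$ on $|\lambda|\le A$, where $A=2\sqrt{h_n}/\eps=\sqrt{8\log n}$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\Big(\int|q_0-q_1|\Big)^2\le\pi\int(1+x^2)(q_0-q_1)^2\,dx
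\le C\int_A^\infty(1+\lambda^2)e^{-\lambda^2}d\lambda\le Cn^{-4}.
\]
The two sample laws are thus at total variation distance $O(1/n)$, which completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:conclude}
To first order, averaging a path functional over all permutations of the increments replaces it by one L\'evy martingale. The same martingale describes how the expectation of the functional responds to a change of drift or L\'evy measure. This accounts for both the normal limit and its efficiency. Formula \eqref{main} also gives the cost of a finite computing budget: the Monte Carlo error is negligible once $a_n/T_n\to\infty$.

Some questions are not settled here. Condition (C1) generally fails when $\theta$ moves a stopping boundary, as for the perpetual put. Theorem~\ref{thm:div} does not cover pure-jump processes, and its part (b) excludes the case $\theta_0=u$. Finally, a factor $\sqrt{\log n}$ separates the discretization terms in Theorem~\ref{thm:minimax}.

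\end{document}
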